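\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{dfn}{Definition}
\newtheorem{asm}[thm]{Assumption}
\newtheorem*{note}{Notation}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem*{ex}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
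\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\op}{\mathrm{p}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\err}{err}

\title{Exponential convergence of Lasserre's hierarchy:\\ the holonomic case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a generalized moment problem (GMP) with ball constraints and bounded mass, uniqueness of the optimal measure implies convergence of the pseudo-moments in Lasserre's hierarchy. We study when this convergence is exponential, for problems whose constraints contain a holonomic system of linear differential equations in any number of variables. It is exponential if the optimal measure remains unique under perturbation by hyperfunctions whose sign is constrained only outside its support. This condition is also necessary when the measure has almost everywhere positive density on a full-dimensional semialgebraic support, the error being taken over all feasible pseudo-moment sequences that reach the value of the GMP. For equality constrained problems on one full-dimensional set, with a feasible measure of positive density, we find the exact exponential rate. It is the smallest growth exponent of a relevant solution of the homogeneous constraints. As applications, we prove the exponential regime observed in the Stieltjes bootstrap for Feynman integrals, and exponential convergence for a class of Euler integrals with arbitrary boundary singularities.

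\begin{center}\textbf{Keywords}\end{center}
Generalized moment problem; Lasserre hierarchy; convergence rates; holonomic systems; hyperfunctions; positivity bootstrap.
\end{abstract}

\section{Introduction}

Fix the following data:
\begin{itemize}
\item nonempty compact sets $\bK_1,\ldots,\bK_N\subset\R^n$;
\item a countable index set $\A$ and a finite index set $\B$;
\item elements $c,\varphi_\alpha,\psi_\beta$ of $\cP:=\R[x]^N$ and real numbers $a_\alpha,b_\beta$, for $\alpha\in\A$, $\beta\in\B$.
\end{itemize}
Write $\mu(F):=\sum_i\int F_i\,d\mu_i$, and let $\cM(\bK_i)_+$ be the cone of finite nonnegative measures on $\bK_i$. The generalized moment problem (GMP) of \cite{lasserre} is
\begin{equation}\label{gmp}
\begin{aligned}
\op^\star:=\sup\ &\mu(c)\\
\text{s.t. }&\mu\in\cM(\bK_1)_+\times\cdots\times\cM(\bK_N)_+\\
&\mu(\varphi_\alpha)=a_\alpha&&\alpha\in\A\\
&\mu(\psi_\beta)\le b_\beta&&\beta\in\B.
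\end{aligned}
\end{equation}

\begin{ex}[Differential constraints]
The equality constraints often say that $\mu$ is a weak solution of linear differential equations with polynomial coefficients. This is the case for:
\begin{itemize}
\item the Stokes constraints used in volume computation \cite{stokes};
\item the integration by parts identities of parametric Feynman integrals \cite{bbkp};
\item the moment relations given by a differential equation for the Stieltjes transform of $\mu$ \cite{stieltjes}.
\end{itemize}
\end{ex}

Tacchi \cite{tacchi} proved that the optimal pseudo-moments of Lasserre's hierarchy converge for every instance of \eqref{gmp} that has ball constraints, bounded mass and a unique solution. His compactness argument gives no rate. Polynomial rates were later derived from effective Positivstellens\"atze, under additional assumptions \cite{stl,gm}. Henrion and Lasserre \cite{hl} recently obtained an exponential rate for the volume of quasi-homogeneous sublevel sets, by reduction to one variable.

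Computations suggest that exponential convergence is much more common. Zeng \cite{zeng} observed it for semidefinite bounds on Feynman integrals. Berenstein and Rodriguez \cite{goldilocks} asked which property of a problem causes it, and studied one-dimensional models. Brochet et al.\ \cite[Section 3.4]{stieltjes} found exponential convergence, algebraic convergence or no convergence, according to the homogeneous solutions of their differential equations. They left open whether this pattern is general.

We show that, for holonomic constraints, exponential convergence is again a matter of uniqueness, in a larger class than measures. We work under the next two assumptions. For a tuple $g$ of polynomials, $\cQ_d(g)$ is the cone of sums $\sum_j\sigma_jg_j$, where the $\sigma_j$ are sums of squares and $\deg(\sigma_jg_j)\le2d$.

\begin{asm}[Ball constraints]\label{ball}
For each $i$, $\bK_i=\{x: g_{i,1}(x)\ge0,\ldots,g_{i,m_i}(x)\ge0\}$, with $g_{i,1}=1$ and $1-|x|^2\in\cQ_1(g_i)$.
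\end{asm}

Let $\cA$ be the algebra of differential operators on $\R^n$ with real polynomial coefficients. A finitely generated $\cA$-module is \emph{holonomic} if its characteristic variety has dimension at most $n$ \cite{bjork}.

\begin{asm}[Holonomic constraints]\label{holo}
There is a matrix $D\in\cA^{N\times r}$ such that the right module $\cA^N/D\cA^r$ is holonomic, and the family $(\varphi_\alpha)$ contains $D(x^av)$ for every $a\in\N^n$ and every standard basis vector $v$ of $\R^r$.
\end{asm}

\begin{rem}[Scope]
The right-hand sides and the other constraints are arbitrary. For $n=N=1$, any nonzero operator $D$ qualifies. The system may have any singularities, regular or not, inside or outside the $\bK_i$. On the other hand, Assumption \ref{holo} leaves only finitely many moments undetermined. It therefore excludes the usual formulations of optimal control and region of attraction problems.
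\end{rem}

\section{Notations and theorem statements}

\begin{note}[Degrees and norms]
$\cP_k$ is the space of elements of $\cP$ of degree at most $k$, and $\cQ_d:=\prod_i\cQ_d(g_i)$. The span of the $\varphi_\alpha$ that lie in $\cP_{2d}$ is $\Phi_d$. For a tuple $U=(U_i)$ of subsets of $\CC^n$, we put $\|F\|_U:=\max_i\sup_{U_i}|F_i|$, with $\sup_\varnothing=0$. A single set stands for the constant tuple, and $\dist_U$ is the distance for $\|\cdot\|_U$. The letter $C$ denotes positive constants that do not depend on the degrees.
\end{note}

We identify a pseudo-moment sequence with its Riesz functional. For large $d$, the relaxation of order $d$ has feasible set
\[
\cF_d:=\left\{L\in\cP_{2d}^*:\ L\ge0\text{ on }\cQ_d,\ \ L(\varphi_\alpha)=a_\alpha\text{ if }\varphi_\alpha\in\cP_{2d},\ \ L(\psi_\beta)\le b_\beta\ \ \forall\beta\right\}
\]
and value $\op^d:=\sup_{L\in\cF_d}L(c)\ge\op^\star$. As in \cite{tacchi}, we bound the mass.

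\begin{asm}[Bounded mass]\label{mass}
There is $C$ such that $L_i(1)\le C$ for all $i$, all large $d$ and all $L\in\cF_d$.
\end{asm}

\begin{dfn}[Formal solutions]
The space of \emph{formal solutions} is
\[
W:=\{\eta\in\cP^*:\eta(\varphi_\alpha)=0\ \ \forall\alpha\in\A\},
\]
where $\cP^*$ is the algebraic dual. We say that $\eta$ is \emph{carried} by a compact set $\bK\subset\R^n$ if $|\eta(F)|\le C_U\|F\|_U$ on $\cP$ for every neighbourhood $U$ of $\bK$ in $\CC^n$.
\end{dfn}

Under Assumption \ref{holo}, $W$ is finite dimensional by Bernstein's theorem \cite[Chapter 1]{bjork}. The functionals carried by $\bK$ are the hyperfunctions supported in $\bK$ \cite[Chapter 9]{alpdo}.

\begin{dfn}[Obstruction]
Let $\mu^\star$ be optimal for \eqref{gmp}, and let $\bS_i$ be the support of $\mu_i^\star$. An \emph{obstruction} at $\mu^\star$ is a nonzero $\eta\in W$ such that:
\begin{itemize}
\item[(a)] $\eta(c)\ge0$, and $\eta(\psi_\beta)\le0$ whenever $\mu^\star(\psi_\beta)=b_\beta$;
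\item[(b)] for every tuple $U$ of bounded neighbourhoods $U_i$ of $\bS_i$ in $\CC^n$, there is $C_U$ such that
\[
\eta(F)\ge-C_U\|F\|_U\qquad\text{for all }F\in\cP\text{ with }F_i\ge0\text{ on }\bK_i,\ i=1,\ldots,N.
\]
\end{itemize}
\end{dfn}

Condition (b) expresses that $\eta_i$ is a hyperfunction on $\bK_i$ that is nonnegative away from $\bS_i$. Applying it to $\|F_i\|_{\bK_i}\pm F_i$ shows that $\eta_i$ is carried by $\bK_i$. If $\mu$ is a second optimal solution, then $\mu-\mu^\star$ is an obstruction. So the absence of obstructions strengthens the uniqueness assumption of \cite{tacchi}.

\begin{dfn}[Fat sets and thick measures]
A \emph{fat set} is a nonempty compact semialgebraic subset of $\R^n$ that is the closure of its interior. The \emph{density} of a measure means that of its absolutely continuous part. A measure is \emph{thick} if it is zero, or if its support is a fat set on which its density is positive almost everywhere.
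\end{dfn}

Put $\gap(L):=\max(0,\op^\star-L(c))$. For $f\in\cP$, define
\[
\err_d(f):=\sup\{|L(f)-\mu^\star(f)|:\ L\in\cF_d,\ L(c)\ge\op^\star\}.
\]
This bounds the error of every optimal pseudo-moment sequence, and $\err_d(c)=\op^d-\op^\star$.

\begin{thm}[Criterion for exponential convergence]\label{crit}
Let Assumptions \ref{ball}--\ref{mass} hold, and let $\mu^\star$ be optimal for \eqref{gmp}.
\begin{itemize}
\item[(i)] If there is no obstruction at $\mu^\star$, then there is $\gamma>0$ such that, for every $f\in\cP$, all large $d$ and all $L\in\cF_d$,
\[
|L(f)-\mu^\star(f)|\le C_f\left(e^{-\gamma d}+\gap(L)\right).
\]
In particular, $\err_d(f)$ and $\op^d-\op^\star$ are $O(e^{-\gamma d})$.
\item[(ii)] If the $\mu_i^\star$ are thick and $\eta$ is an obstruction, then $\err_d(f)^{1/d}\to1$ for every $f$ with $\eta(f)\ne0$.
\end{itemize}
Thus, for thick $\mu_i^\star$, all the errors $\err_d(f)$ decay exponentially if and only if there is no obstruction.
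\end{thm}

The second theorem concerns two-sided bounds on an integral. Their width is
\[
w_d(f):=\sup_{L\in\cF_d}L(f)-\inf_{L\in\cF_d}L(f).
\]

\begin{dfn}[Growth exponent]
Suppose that all the $\bK_i$ equal one fat set $\bK$. For $\eta\in W\setminus\{0\}$ and $f\in\cP$, put
\begin{gather*}
\|\eta\|_k:=\sup\{|\eta(F)|:F\in\cP_k,\ \|F\|_\bK\le1\},\qquad
\tau(\eta):=\limsup_{k\to\infty}\tfrac1k\log\|\eta\|_k\in[0,\infty],\\
\rho(f):=\min\{\tau(\eta):\eta\in W,\ \eta(f)\ne0\},\qquad\min\varnothing:=\infty.
\end{gather*}
\end{dfn}

The minimum exists. Indeed $\tau(\eta+\eta')\le\max(\tau(\eta),\tau(\eta'))$, so $\tau$ takes at most $\dim W$ values.

\begin{thm}[Exact rate]\label{rate}
Let Assumptions \ref{ball}--\ref{mass} hold. Suppose that \eqref{gmp} is feasible, that $\B=\varnothing$, and that all the $\bK_i$ equal one fat set $\bK$. Let $f\in\cP$.
\begin{itemize}
\item[(i)] One has $\limsup_d w_d(f)^{1/(2d)}\le e^{-\rho(f)}$.
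\item[(ii)] If some feasible $\mu$ has all its densities positive almost everywhere on $\bK$, then
\[
\lim_{d\to\infty}w_d(f)^{1/(2d)}=e^{-\rho(f)}.
\]
\item[(iii)] Suppose that these densities are at least $|h|$ on $\bK$, for a nonzero polynomial $h$. If some $\eta\in W$ with $\eta(f)\ne0$ has polynomially bounded norms $\|\eta\|_k$, then $w_d(f)\ge d^{-A}$ for some $A$ and all large $d$.
\end{itemize}
\end{thm}

\begin{rem}[Contribution w.r.t.\ \cite{tacchi,stl,hl}]
Theorem \ref{crit} does not assume a dual solution, a constraint qualification or a smooth boundary. The rate in Theorem \ref{rate}(ii) does not depend on the polynomials that describe $\bK$. To our knowledge, no necessary and sufficient condition for exponential convergence, and no exact rate, was available for a general class of multivariate GMPs. The notion of obstruction is modelled on the uniqueness criterion for finite linear programs \cite{mangasarian}. The constant $\gamma$ in Theorem \ref{crit} is not effective.
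\end{rem}

\section{Proof of Theorems \ref{crit} and \ref{rate}}

The proof in \cite{tacchi} bounds the pseudo-moments in $\ell^\infty$ and extracts a limit. We first prove a bound that takes the geometry of the $\bK_i$ into account. It allows us to extract a limit of the \emph{normalized errors}, unless they are exponentially small. That limit is an obstruction.

We use four classical facts about a fat set $\bE$ and its Siciak extremal function
\[
V_\bE(z):=\sup\left\{\tfrac1k\log|p(z)|:\ k\ge1,\ p\in\CC[z],\ \deg p\le k,\ \|p\|_\bE\le1\right\}.
\]
\begin{itemize}
\item[(F1)] $V_\bE$ is continuous on $\CC^n$, tends to infinity at infinity, and vanishes exactly on $\bE$. Near $\bE$ it is at most $C\dist(\cdot,\bE)^\kappa$ for some $\kappa>0$ \cite{pp,klimek}. By definition, $|p|\le\|p\|_\bE\,e^{kV_\bE}$ if $\deg p\le k$.
\item[(F2)] For every $\eps>0$ there are $k\ge1$ and real polynomials $p_1,\ldots,p_M$ of degree at most $k$ such that
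\[
V_\bE-\eps\le\tfrac1k\log\max_j|p_j|\le V_\bE\qquad\text{on }\CC^n.
\]
Indeed, $V_\bE-\frac12\log(1+|z|^2)$ extends continuously to projective space, where it is still given by the above supremum \cite[Section 1.1]{bbw}. By compactness, finitely many polynomials attain it up to $\eps/2$. Take high powers with a common degree bound, then real and imaginary parts of the coefficients.
\item[(F3)] Let $0<R'<R$, $l\in\N$, and let $\Omega\supset\{V_\bE<R\}$ be open. There are a compact set $X\subset\Omega$ and $C$ such that every $u\in\cO(\Omega)$ has polynomial approximants $u_k$ of degree at most $k$ with
\[
\max_{|a|\le l}\|\partial^a(u-u_k)\|_\bE\le Ce^{-R'k}\|u\|_X.
\]
This is the Bernstein--Walsh--Siciak theorem \cite{siciak}. The derivatives are handled by (F1) and Cauchy's inequalities, and uniformity in $u$ follows from the Banach--Steinhaus theorem.
\item[(F4)] There are $C,m$ such that each $x\in\bE$ is the initial point of a polynomial curve $\pi:[0,1]\to\bE$ of degree at most $C$ with $\dist(\pi(t),\R^n\setminus\bE)\ge t^m/C$ \cite{pp}.
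\end{itemize}

The first lemma holds up to the top degree $2d$, which is what makes the rate exact. Its use of homogenization and the open mapping theorem follows a known way of extending sections of line bundles with subexponential loss \cite{bost}.

\begin{lem}[Subexponential bound on pseudo-moments]\label{bound}
Let Assumption \ref{ball} hold, let $\bE\supset\bK_i$ be fat, and let $\eps>0$. There is $C$ such that, for all large $d$ and every linear functional $L$ that is nonnegative on $\cQ_d(g_i)$,
\[
|L(F)|\le Ce^{\eps d}L(1)\|F\|_\bE\qquad\text{for all }F\in\R[x]\text{ with }\deg F\le2d.
\]
\end{lem}

\begin{proof}
Take $k$ and $p_1,\ldots,p_M$ from (F2), so that $\|p_j\|_\bE\le1$. We first expand $F$ in products of the $p_j$ and the coordinates.

For $w=(t,z)\in\CC^{n+1}$, put $P_j(w):=t^kp_j(z/t)$ and $\tilde F(w):=t^{2d}F(z/t)$. Let $Y:=\{w:\max_j|P_j(w)|<1\}$. By (F1) and (F2),
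\[
\|\tilde F\|_Y\le e^{2\eps d}\|F\|_\bE.
\]
The graph of $P=(P_j)$ over $Y$ is a closed submanifold of the Stein domain $Z:=\CC^{n+1}\times\{y\in\CC^M:\max_j|y_j|<1\}$. By the Oka--Cartan extension theorem \cite{scv}, the map $H\mapsto H(w,P(w))$ from $\cO(Z)$ to $\cO(Y)$ is onto. It is therefore open. So $\tilde F(w)=H(w,P(w))$ for some $H$ with $|H|\le C\|\tilde F\|_Y$ on the polydisc $|w_l|\le1$, $|y_j|\le e^{-\eps}$. Here $C$ depends on neither $d$ nor $F$.

Expand $H$ at $0$ and keep the terms that have degree $2d$ in $w$ after substitution. Set $t=1$ and take real parts. Cauchy's inequalities give
\begin{equation}\label{expand}
F=\sum_{|a|+k|b|\le2d}\lambda_{ab}\,x^ap^b,\qquad|\lambda_{ab}|\le Ce^{4\eps d}\|F\|_\bE.
\end{equation}
The number of terms is polynomial in $d$.

We now bound $L(x^ap^b)$. By Putinar's theorem \cite{putinar}, there is $s\ge1$ with $e^\eps-p_j^2\in\cQ_s(g_i)$ for all $j$. Also $1-x_l^2\in\cQ_1(g_i)$. Hence
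\begin{equation}\label{peel}
L(p_j^2h^2)\le e^\eps L(h^2)\ \text{ if }\deg h\le d-s,\qquad L(x_l^2h^2)\le L(h^2)\ \text{ if }\deg h\le d-1.
\end{equation}
Give weight $1$ to each $x_l$ and weight $k$ to each $p_j$. Group the factors of $x^ap^b$ as $h_1h_2h_3$, where $h_1,h_2$ have weight at most $d-s$ and $h_3$ has weight at most $2(s+k)$. There are finitely many possible $h_3$, so their coefficients are bounded. Each monomial of $h_3$ can be written $x^{a'}x^{a''}$ so that $x^{a'}h_1$ and $x^{a''}h_2$ have weight at most $d$. Apply the Cauchy--Schwarz inequality, and remove the factors one at a time with \eqref{peel}:
\[
|L(x^{a'}h_1\,x^{a''}h_2)|\le L(h_1^2)^{1/2}L(h_2^2)^{1/2}\le e^{\eps d}L(1).
\]
Thus $|L(x^ap^b)|\le Ce^{\eps d}L(1)$. With \eqref{expand}, this proves the lemma with $6\eps$ in place of $\eps$.
\end{proof}

The lower bounds rest on a Bernstein--Markov inequality. It is of a standard type, and we include the proof.

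\begin{lem}[Positive densities]\label{bm}
Let $\bE$ be fat, and let $\omega\in L^1(\bE)$ be positive almost everywhere. For polynomials $F$ of degree at most $k$, $k\ge1$, one has
\[
\|F\|_\bE\le B_k\int_\bE|F|\,\omega\,dx\qquad\text{with }B_k=e^{o(k)}.
\]
If $\omega\ge|h|$ for a nonzero polynomial $h$, one can take $B_k$ polynomial in $k$.
\end{lem}

\begin{proof}
Let $0<\delta\le1/2$. Take the curve (F4) starting at a maximum of $|F|$, and apply Chebyshev's growth inequality to $F\circ\pi$ on $[\delta,1]$. This gives a ball $\bB\subset\bE$ of radius $\delta^m/C$ whose centre $y$ satisfies
\[
\|F\|_\bE\le e^{Ck\sqrt\delta}|F(y)|.
\]
Given $\eps>0$, fix $\delta$ with $C\sqrt\delta\le\eps$. Put $I:=\int_\bE|F|\omega\,dx$ and $G:=\{\omega\ge1/T,\ |F|\le T^2I\}$. The volume of $\bE\setminus G$ is at most $\mathrm{vol}\{\omega<1/T\}+1/T$, which tends to $0$ as $T\to\infty$. For a large $T$ independent of $F$ and $k$, the Remez inequality of \cite{remez} on $\bB$ gives $|F(y)|\le e^{\eps k}\|F\|_{G\cap\bB}\le e^{\eps k}T^2I$. This proves the first claim.

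For the second, take $\delta=1/(2k^2)$. By Markov's gradient inequality on $\bB$, we have $|F|\ge\|F\|_\bE/C$ on a concentric ball of radius $\varrho=k^{-2m-2}/C$. The integral of $|h|$ over that ball is at least $\varrho^{n+\deg h}/C$.
\end{proof}

These two lemmas compare the hierarchy with a linear approximation problem. No assumption on the $\varphi_\alpha$ is needed here.

\begin{prop}[Width and best approximation]\label{cea}
Let Assumption \ref{ball} hold, let \eqref{gmp} be feasible with $\B=\varnothing$, and let all the $\bK_i$ equal one fat set $\bK$. Let $f\in\cP_{2d}$.
\begin{itemize}
\item[(i)] Under Assumption \ref{mass}, $w_d(f)\le e^{o(d)}\dist_\bK(f,\Phi_d)$.
\item[(ii)] If some feasible $\mu$ has all its densities positive almost everywhere on $\bK$, then $w_d(f)\ge\dist_\bK(f,\Phi_d)/B_{2d}$. Here $B_k$ is the largest of the constants of Lemma \ref{bm} for these densities.
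\end{itemize}
\end{prop}

\begin{proof}
If $L,L'\in\cF_d$ and $\varphi\in\Phi_d$, then $(L-L')(f)=(L-L')(f-\varphi)$. So (i) follows from Lemma \ref{bound}.

The Hahn--Banach theorem gives $\ell\in\cP_{2d}^*$ that vanishes on $\Phi_d$, with $|\ell(F)|\le\|F\|_\bK$ and $\ell(f)=\dist_\bK(f,\Phi_d)$. For $F\in\cQ_d$ we have $|\ell(F)|\le B_{2d}\,\mu(F)$. Hence $\mu$ and $\mu+\ell/B_{2d}$ both lie in $\cF_d$, which proves (ii).
\end{proof}

We now use Assumption \ref{holo}. A \emph{polyhedron} is a bounded set $\{z\in\CC^n:\max_j|q_j(z)|<1\}$ defined by finitely many real polynomials. It is semialgebraic, Stein and Runge \cite{scv}. By (F2), there is a polyhedron between $\{V_\bE<R\}$ and $\{V_\bE<R''\}$ whenever $0<R<R''$. For a polyhedron $\Omega$, let $W_\Omega$ be the space of $\eta\in W$ such that $|\eta(F)|\le C\|F\|_X$ on $\cP$, for some $C$ and some compact $X\subset\Omega$.

\begin{lem}[Reduction modulo the constraints]\label{reduce}
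Let Assumption \ref{holo} hold. Let $\bE$ be fat, $0<R'<R$, and let $\Omega\supset\{V_\bE<R\}$ be a polyhedron. Choose a basis $(\eta^j)$ of $W_\Omega$ and $f^j\in\cP$ with $\eta^j(f^l)=\delta_{jl}$. Then, for all large $d$ and all $F\in\cP_{2d}$,
\[
\dist_\bE\Big(F-\sum_j\eta^j(F)f^j,\ \Phi_d\Big)\le Ce^{-2R'd}\|F\|_\Omega.
\]
\end{lem}

\begin{proof}
We first check that $D:\cO(\Omega)^r\to\cO(\Omega)^N$ has finite dimensional cokernel. Extend $D$ to a finite free resolution of $\cA^N/D\cA^r$, and tensor it with the sheaf $\cO$. The resulting complex $\cdots\to\cO^r\to\cO^N$ is the de Rham complex of a holonomic module. By Kashiwara's theorem \cite{k75}, its cohomology sheaves are constructible. Its hypercohomology on a relatively compact subanalytic open set is therefore finite dimensional \cite[Section 8.4]{ks}. Since $\Omega$ is Stein, this hypercohomology is computed by the sections over $\Omega$. Its last group is the cokernel of $D$.

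From now on, restrict to functions with $u(\bar z)=\overline{u(z)}$. They form a real Fr\'echet space in which real polynomials are dense. The range of $D$ has finite codimension, so it is closed. The space
\[
\mathcal R:=D\cO(\Omega)^r+\mathrm{span}\{\varphi_\alpha:\alpha\in\A\}
\]
is then closed as well, and equals $D\cO(\Omega)^r+\Phi_{d_1}$ for some $d_1$. By density of polynomials, the continuous functionals that vanish on $\mathcal R$ are exactly the extensions of elements of $W_\Omega$. The Hahn--Banach theorem gives
\[
F-\sum_j\eta^j(F)f^j=Du+\varphi,\qquad u\in\cO(\Omega)^r,\quad\varphi\in\Phi_{d_1}.
\]
Let $X$ be the compact set of (F3), with $l$ the order of $D$. By the open mapping theorem for $(u,\varphi)\mapsto Du+\varphi$, we can choose $u$ with $\|u\|_X\le C\|F\|_\Omega$.

Let $k_0$ bound the degrees of the coefficients of $D$. Take $k=2d-k_0$ in (F3), with $u_k$ real. Then $Du_k+\varphi\in\Phi_d$, and $\|D(u-u_k)\|_\bE\le Ce^{-2R'd}\|F\|_\Omega$.
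\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
If $\rho(f)=0$, then (i) follows from Proposition \ref{cea}(i). Otherwise, take $0<R'<R<R''<\rho(f)$ and a polyhedron $\Omega$ between $\{V_\bK<R\}$ and $\{V_\bK<R''\}$. By (F1), every nonzero $\eta\in W_\Omega$ has $\tau(\eta)\le R''$, so $\eta(f)=0$. Lemma \ref{reduce} gives $\dist_\bK(f,\Phi_d)\le Ce^{-2R'd}$. Apply Proposition \ref{cea}(i) and let $R'\to\rho(f)$. This proves (i).

Every nonzero $\eta\in W$ vanishes on $\Phi_d$, so $\dist_\bK(f,\Phi_d)\ge|\eta(f)|/\|\eta\|_{2d}$. Proposition \ref{cea}(ii) yields
\begin{equation}\label{lower}
w_d(f)\ge\frac{|\eta(f)|}{B_{2d}\,\|\eta\|_{2d}}.
\end{equation}
Together with (i) and Lemma \ref{bm}, this proves (ii) and (iii). Note that \eqref{lower} does not use Assumption \ref{mass}.
\end{proof}

For Theorem \ref{crit} we must cut hyperfunctions off near $\bS_i$. A general hyperfunction cannot be multiplied by a cutoff function. Holonomic ones can, because they are Gevrey ultradistributions. This property is known, see \cite{honda}, and we prove the form that we need. Let $W_0$ be the space of formal solutions carried by $\bK_\cup:=\bigcup_i\bK_i$. They act on entire functions through Taylor expansion. For compactly supported $\chi$ and $t\ge1$, put
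\[
\chi_t(z):=(t/\pi)^{n/2}\int_{\R^n}\chi(y)\,e^{-t\sum_l(z_l-y_l)^2}\,dy.
\]

\begin{lem}[Cutting off formal solutions]\label{cut}
Let Assumptions \ref{ball} and \ref{holo} hold. Let $\bS\subset\R^n$ be compact, and let $U$ be a bounded open neighbourhood of $\bS$ in $\CC^n$. There is a smooth compactly supported $\chi:\R^n\to[0,1]$, equal to $1$ near $\bS$, with the following property. For every component $\eta$ of an element of $W_0$ and every $F\in\R[x]$, the limit
\[
\Lambda_\eta(F):=\lim_{t\to\infty}\eta\big(F(2\chi_t-\chi_t^2)\big)
\]
exists, and $|\Lambda_\eta(F)|\le C_\eta\|F\|_U$.
\end{lem}

\begin{proof}
Put $\hat\eta(\xi):=\eta(e^{-\mathrm i x\cdot\xi})$. We first show that, for some $\sigma\in(0,1)$,
\begin{equation}\label{gevrey}
\int_{\R^n}|\hat\eta(\xi)|\,e^{-|\xi|^\sigma}d\xi<\infty.
\end{equation}
Let $q(x,y):=|x-y|^2$, and let $dv$ be the uniform probability measure on the unit sphere. Consider the entire function
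\[
\Theta(\varrho):=\int\hat\eta(\varrho v)\,\hat\eta(-\varrho v)\,dv=\sum_{k\ge0}\frac{(-1/4)^k\,\Gamma(n/2)}{k!\,\Gamma(k+n/2)}\,m_k\,\varrho^{2k},\qquad m_k:=(\eta\otimes\eta)(q^k).
\]
For real $\varrho$, it is the mean of $|\hat\eta|^2$ on the sphere of radius $|\varrho|$.

Let differential operators act on functionals by transposition. By Assumption \ref{holo}, $\eta$ generates a holonomic module. So $\eta\otimes\eta$ generates a holonomic module $\mathcal N$ in $2n$ variables. By Bernstein's theorems \cite[Chapter 1]{bjork}, the module $\mathcal N(s)[1/q]\,q^s$ is holonomic over $\R(s)$, and its quotient by the images of the partial derivatives is finite dimensional over $\R(s)$. Hence, for some polynomials $c_j$ that are not all zero, $\sum_jc_j(s)q^{s+j}(\eta\otimes\eta)$ is a sum of derivatives. At $s=k$, for every large integer $k$, this identity holds in $\mathcal N$. Evaluating it on the polynomial $1$ gives $\sum_jc_j(k)m_{k+j}=0$. It follows that $\Theta$ solves a linear differential equation with polynomial coefficients.

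Since $\eta$ is carried by the real unit ball, $|\hat\eta(\xi)|\le C_\eps e^{|\mathrm{Im}\,\xi|+\eps|\xi|}$ on $\CC^n$ for all $\eps>0$. So $\Theta$ and each of its derivatives are $O(e^{\eps\varrho})$ as $\varrho\to+\infty$. By the Hukuhara--Turrittin theorem \cite[Section 19]{wasow}, for large $\varrho>0$,
\[
(\Theta,\Theta',\ldots)^\top=H(\varrho)\,\big(\lambda_je^{Q_j(\varrho)}\big)_j.
\]
Here $H$ and $H^{-1}$ are polynomially bounded matrices, the $\lambda_j$ are constants, and the $Q_j$ are polynomials in $\varrho^{1/p}$ for some integer $p\ge1$. If $\lambda_j\ne0$, we get $\mathrm{Re}\,Q_j(\varrho)\le o(\varrho)$, and hence $\mathrm{Re}\,Q_j(\varrho)\le C\varrho^{1-1/p}$. Thus $\Theta(\varrho)\le\varrho^C\exp(C\varrho^{1-1/p})$ for large $\varrho$. The Cauchy--Schwarz inequality in polar coordinates gives \eqref{gevrey} for every $\sigma>1-1/p$. As $W_0$ is finite dimensional, one $\sigma<1$ works for all $\eta$.

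Choose $\chi$ with values in $[0,1]$, equal to $1$ near $\bS$, compactly supported in $U\cap\R^n$, and of Gevrey order $\sigma'\in(1,1/\sigma)$ \cite[Section 1.4]{alpdo}. If $\bS$ is empty, take $\chi=0$. Every derivative of $\hat\chi$ is $O(e^{-2|\xi|^\sigma})$. The same holds for $\widehat{\chi_t}=\hat\chi\,e^{-|\xi|^2/(4t)}$, uniformly in $t\ge1$.

Put $G_t:=F(2\chi_t-\chi_t^2)$ and $G:=F(2\chi-\chi^2)$. Products become convolutions, and $|\xi|^\sigma$ is subadditive. So $|\widehat{G_t}|\le C_Fe^{-|\xi|^\sigma}$ uniformly in $t$, and $\widehat{G_t}\to\widehat G$ pointwise. For fixed $t$, $\widehat{G_t}$ has Gaussian decay, so the Fourier inversion formula for $G_t$ converges locally uniformly on $\CC^n$. By \eqref{gevrey} and dominated convergence,
\[
\eta(G_t)=(2\pi)^{-n}\int\widehat{G_t}(\xi)\,\hat\eta(-\xi)\,d\xi\ \longrightarrow\ (2\pi)^{-n}\int\widehat G(\xi)\,\hat\eta(-\xi)\,d\xi.
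\]
Finally, Cauchy's inequalities on the support of $\chi$ give $|\partial^aG|\le C^{|a|+1}(a!)^{\sigma'}\|F\|_U$. Hence $|\widehat G(\xi)|\le C\|F\|_Ue^{-|\xi|^\sigma}$, with $C$ independent of $F$. With \eqref{gevrey}, this bounds the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{crit}]
We prove (i) in three steps, and then (ii).

\medskip\noindent\emph{Step 1: the error is exponentially close to $W_0$.}
Consider the polyhedra $\Omega$ that contain $\{V_\bE<R\}$, for some $R>0$ and some fat set $\bE\supset\bK_\cup$. They form a basis of complex neighbourhoods of $\bK_\cup$. To see this, take for $\bE$ a small closed real neighbourhood of $\bK_\cup$ and use (F1) and (F2). Choose such an $\Omega$ with $\dim W_\Omega$ minimal. Every smaller one gives the same space, so $W_\Omega=W_0$.

With the notation of Lemma \ref{reduce}, put, for $L\in\cF_d$,
\[
\eta_L:=\sum_j(L-\mu^\star)(f^j)\,\eta^j\in W_0.
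\]
Then $(L-\mu^\star-\eta_L)(F)=(L-\mu^\star)\big(F-\sum_j\eta^j(F)f^j\big)$, and $L-\mu^\star$ vanishes on $\Phi_d$. Let $\bB\supset\Omega$ be a complex ball of radius $R_0$ centred at $0$. Lemmas \ref{bound} and \ref{reduce} and Assumption \ref{mass} give $\gamma_0\in(0,1]$ such that, for all large $d$,
\begin{equation}\label{close}
|(L-\mu^\star-\eta_L)(F)|\le Ce^{-\gamma_0d}\|F\|_\bB\qquad\text{for all }L\in\cF_d,\ F\in\cP_{2d}.
\end{equation}

\noindent\emph{Step 2: normalizing the error.}
Fix a norm $|\cdot|$ on $W_0$. By \eqref{close}, it suffices to find an integer $\nu$ such that $|\eta_L|\le\nu(e^{-d/\nu}+\gap(L))$ for all $d\ge\nu$ and $L\in\cF_d$. Suppose that there is none. For each large $\nu$, there are then $d_\nu\ge\nu$ and $L_\nu\in\cF_{d_\nu}$ with
\[
\delta_\nu:=|\eta_{L_\nu}|>\nu\left(e^{-d_\nu/\nu}+\gap(L_\nu)\right).
\]
In particular,
\begin{equation}\label{slow}
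\gap(L_\nu)=o(\delta_\nu)\qquad\text{and}\qquad e^{-\eps d_\nu}=o(\delta_\nu)\quad\text{for every }\eps>0.
\end{equation}
Along a subsequence, $\theta_\nu:=\eta_{L_\nu}/\delta_\nu$ converges to some $\theta\in W_0$ with $|\theta|=1$. By \eqref{close} and \eqref{slow}, $(L_\nu-\mu^\star)(F)/\delta_\nu\to\theta(F)$ for each $F\in\cP$. Now $(L_\nu-\mu^\star)(c)\ge-\gap(L_\nu)$, and $(L_\nu-\mu^\star)(\psi_\beta)\le0$ for active $\beta$. So $\theta$ satisfies (a).

\medskip\noindent\emph{Step 3: the limit is nonnegative away from the support.}
It suffices to check (b) for each component $i$ separately. In this step, functionals denote their $i$-th components. Let $U$ be a bounded open neighbourhood of $\bS_i$, and take $\chi$ from Lemma \ref{cut}. Let $F\in\R[x]$ be positive on $\bK_i$. By Putinar's theorem, $F\in\cQ_s(g_i)$ for some $s$.

Write $d=d_\nu$ and set $t:=\gamma_0d/(4e^2R_0^2)$. Let $h$ be the Taylor polynomial of $1-\chi_t$ of degree $d-s$. Since $|\chi_t(z)|\le e^{t|\mathrm{Im}\,z|^2}$, we have $|1-\chi_t|\le2e^{\gamma_0d/4}$ on the ball of radius $eR_0$. Cauchy's inequalities give
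\[
\|h\|_\bB\le Ce^{\gamma_0d/4},\qquad\|h-(1-\chi_t)\|_\bB\le Ce^{-3d/4},\qquad\|h^2-(1-\chi_t)^2\|_\bB\le Ce^{-d/2}.
\]
Since $\chi=1$ near $\bS_i$, we also have $|1-\chi_t|\le Ce^{-t/C}$ on $\bS_i$. So $\mu^\star(Fh^2)$ is exponentially small in $d$. As $Fh^2\in\cQ_d(g_i)$, estimate \eqref{close} gives
\[
0\le L_\nu(Fh^2)=\mu^\star(Fh^2)+\delta_\nu\,\theta_\nu(Fh^2)+O(e^{-\gamma_0d/2}).
\]
Divide by $\delta_\nu$ and use \eqref{slow}. We obtain $\liminf_\nu\theta_\nu(Fh^2)\ge0$.

The $\theta_\nu$ are uniformly bounded with respect to $\|\cdot\|_\bB$, so we may replace $h^2$ by $(1-\chi_t)^2=1-(2\chi_t-\chi_t^2)$. Expand $\theta_\nu$ in a basis of $W_0$ and apply Lemma \ref{cut}. In the limit,
\[
\theta(F)\ge\Lambda_\theta(F)\ge-C_\theta\|F\|_U.
\]
The constant does not depend on $F$. Applying this to $F+\eps$ and letting $\eps\to0$ extends it to all $F\ge0$ on $\bK_i$. Thus $\theta$ is an obstruction, a contradiction. This proves (i).

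\medskip\noindent\emph{Proof of (ii).}
Let $\eps>0$. Apply (b) with $U_i=\{V_{\bS_i}<\eps\}$, or $U_i=\varnothing$ if $\mu_i^\star=0$. For $F\in\cQ_d$, (F1) and Lemma \ref{bm} give
\[
\eta(F)\ge-Ce^{2\eps d}\max_i\|F_i\|_{\bS_i}\ge-Ce^{3\eps d}\mu^\star(F).
\]
For large $d$, the functional $L:=\mu^\star+e^{-4\eps d}\eta$ is therefore nonnegative on $\cQ_d$. It satisfies the equality constraints because $\eta\in W$. By (a), it satisfies the active inequalities and $L(c)\ge\op^\star$. It satisfies the inactive ones for large $d$. Hence $\err_d(f)\ge e^{-4\eps d}|\eta(f)|$. On the other hand, $\err_d(f)\le e^{o(d)}$ by Lemma \ref{bound}.
\end{proof}

\section{Discussing the criterion}

We begin with an example in which everything is explicit. For $a\ge0$, take $\bK=[-1,1]$, $c=0$, and the constraints
\[
\mu(1)=2,\qquad\mu\big((x^2+a^2)x^k\big)=\int_{-1}^1(x^2+a^2)x^k\,dx,\quad k\in\N.
\]
For every $a$, Lebesgue measure is the only solution, so the hierarchy converges by \cite{tacchi}. If $a>0$, then $W$ is spanned by $F\mapsto\mathrm{Im}\,F(\mathrm ia)$, and Theorem \ref{rate} gives $w_d(x)^{1/(2d)}\to(a+\sqrt{1+a^2})^{-1}$. If $a=0$, then $W$ is spanned by $F\mapsto F'(0)$. This is an obstruction, and convergence is at best algebraic.

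\begin{rem}[Thickness cannot be dropped]
Keep $a=0$, but require $\mu(x^{k+2})=0$ for all $k$. Then $F\mapsto F'(0)$ is still an obstruction, while $\cF_d=\{2\delta_0\}$ for every $d\ge1$.
\end{rem}

For \emph{regular} holonomic systems, every hyperfunction solution is a distribution \cite{k84}. This rules out rates such as $e^{-\sqrt d}$.

\begin{cor}[No intermediate rate]
In the setting of Theorem \ref{rate}, suppose that $\cA^N/D\cA^r$ is regular holonomic. Suppose also that some feasible $\mu$ has densities at least $|h|$ on $\bK$, for a nonzero polynomial $h$. Then each $w_d(f)$ either decays exponentially, or is at least $d^{-A}$ for some $A$ and all large $d$.
\end{cor}

\begin{proof}
If $\rho(f)>0$, apply Theorem \ref{rate}(i). Otherwise, take $\eta\in W$ with $\eta(f)\ne0$ and $\tau(\eta)=0$. Write $F\in\cP$ as the finite telescoping sum of its best approximations on $\bK$ of successive degrees. By (F3), this shows that $\eta$ is carried by $\bK$. So $\eta$ is a distribution supported in $\bK$, of some order $l$.

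Let $F\in\cP_k$ and $\delta:=k^{-1/\kappa}$. By (F1), $|F|\le C\|F\|_\bK$ on the complex $2\delta$-neighbourhood of $\bK$. A smooth cutoff at scale $\delta$ and Cauchy's inequalities give $\|\eta\|_k\le C\delta^{-l}$. Apply Theorem \ref{rate}(iii).
\end{proof}

We now turn to the question of \cite{stieltjes}, in the following formulation. Let
\[
y_i(x)=\int_0^1\frac{d\mu_i(t)}{1+xt},\qquad i=1,\ldots,N,
\]
be Stieltjes functions with cut $(-\infty,-1]$. Suppose that $qy'=My+b$, where $q$ is a real polynomial with $q(0)\ne0$, $M$ is a real polynomial matrix, and $b$ is a known power series. The bootstrap of order $d$ takes the Taylor coefficients of $y$ up to order $2d$ as unknowns. It imposes the relations among them given by the equation, and the Hankel conditions for the generators $1$ and $t(1-t)$. Let $w_d$ be the largest width of the resulting intervals for $y_1(0),\ldots,y_N(0)$.

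The map $x(\zeta)=4\zeta/(1-\zeta)^2$ sends the unit disc conformally onto the cut plane. For a nonzero real solution $u$ of $qu'=Mu$ near $0$, let $r(u)$ be the minimum of $1$ and the radius of convergence of $u(x(\zeta))$. Put $r_\star:=\max_ur(u)$. Thus $r_\star<1$ means that every nonzero homogeneous solution has a singularity off the cut.

\begin{cor}[Stieltjes bootstrap]\label{stj}
\begin{itemize}
\item[]
\item[(i)] If $r_\star<1$, then $\limsup_dw_d^{1/(2d)}\le r_\star$. If moreover the densities of the $\mu_i$ are positive almost everywhere on $[0,1]$, then $w_d^{1/(2d)}\to r_\star$.
\item[(ii)] If $r_\star=1$ and the densities are positive almost everywhere on $[0,1]$, then $w_d\ge e^{-o(d)}$.
\item[(iii)] If $r_\star=1$, all singular points of the homogeneous system (including $\infty$) are regular, and the densities are at least $|h|$ for a nonzero polynomial $h$, then $w_d\ge d^{-A}$ for some $A$ and all large $d$.
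\end{itemize}
\end{cor}

\begin{proof}
Assumption \ref{ball} holds because $1-t^2=(1-t)^2+2t(1-t)$. The $k$-th Taylor coefficient of $y_i$ is $\mu_i((-t)^k)$. Write $q=\sum_{j\le J}q_jx^j$ and $M=\sum_{j\le J}M_jx^j$. For $k\ge J$, the coefficient of $x^k$ in the equation prescribes $\mu(D((-t)^{k-J}v))$ for $v\in\R^N$, where
\[
DF:=t\frac{d}{dt}\Big(\sum_jq_j(-t)^{J-j+1}F\Big)-\sum_j(-t)^{J-j}M_j^\top F.
\]
The principal symbol of $D$ is a nonzero scalar polynomial times the identity, so Assumption \ref{holo} holds. The coefficients with $k<J$ give finitely many further constraints. As $q(0)\ne0$, the map $\eta\mapsto u$, with $u_i(x)=\sum_k\eta_i((-t)^k)x^k$, identifies $W$ with the homogeneous solutions. Also $u(0)\ne0$ if $u\ne0$.

Let $U_k$ be the Chebyshev polynomials of the second kind. Their generating function gives
\[
u_i(x(\zeta))=(1-\zeta)^2\sum_{k\ge0}\eta_i\big(U_k(1-2t)\big)\,\zeta^k.
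\]
Up to factors polynomial in $k$, the norm $\|\eta\|_k$ equals the largest of the first $k+1$ coefficients of these sums. So $e^{-\tau(\eta)}=r(u)$.

If Assumption \ref{mass} fails, take $L_d\in\cF_d$ with mass tending to infinity and divide by the mass. A limit point is a nonzero nonnegative measure in $W$, which forces $r_\star=1$. Hence (i) follows from Theorem \ref{rate}, and (ii) from \eqref{lower}.

In case (iii), a solution with $r(u)=1$ has moderate growth at each singular point. So $|u(x(\zeta))|\le C(1-|\zeta|)^{-C}$ on the disc, and $\|\eta\|_k$ is polynomially bounded. Use \eqref{lower} again.
\end{proof}

\begin{rem}[The algebraic regime]
In \cite{stieltjes}, algebraic convergence is observed when $r_\star=1$ and no nonzero homogeneous solution is a Stieltjes function. This does not hold in general. Take $q=(1+x)(1+x/2)$ and the equation $(qy)'=b$. The homogeneous solution $1/q$ is the transform of the signed measure $2\delta_1-\delta_{1/2}$. If $\mu=dt+\delta_1+\delta_{1/2}$, then $\mu+s(2\delta_1-\delta_{1/2})$ is feasible for $|s|\le1/2$, and the widths do not tend to $0$.
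\end{rem}

The criterion can also be checked in several variables. Let $g\in\R[x]$, let $O$ be a bounded connected component of $\{g>0\}$, and let $\lambda\ge0$. Suppose that $\bK=\overline O$ is described as in Assumption \ref{ball}. Let $P_1(s),\ldots,P_r(s)$ generate the annihilator of $g^s$ in $\cA[s]$. These are the parametric annihilators of \cite{bbkp}. Denoting formal adjoints by $\top$, take $c=0$ and the constraints
\begin{equation}\label{ibp}
\mu(1)=1,\qquad\mu\big(P_l(\lambda)^\top x^a\big)=0,\qquad l=1,\ldots,r,\quad a\in\N^n.
\end{equation}

\begin{cor}[Euler integrals]
For every polynomial $f$, the bounds given by \eqref{ibp} converge to $\int_\bK fg^\lambda dx\big/\int_\bK g^\lambda dx$. Moreover $w_d(f)^{1/(2d)}\to e^{-\rho(f)}<1$, whatever the singularities of $\{g=0\}$.
\end{cor}

\begin{proof}
The system $P_l(\lambda)\mu=0$ is given by the module $\cA[s]g^s/(s-\lambda)\cA[s]g^s$, which is regular holonomic \cite{k76,kk}. The distribution $g^s1_O$ is killed by the $P_l(s)$ when $\mathrm{Re}\,s$ is large, hence for all $s\ge0$ by analytic continuation and continuity. So the probability measure $\mu^\star$ proportional to $g^\lambda1_O\,dx$ is feasible.

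An obstruction $\eta$ would be a hyperfunction solution supported in $\bK$, hence a distribution. The operators $g\partial_j-\lambda(\partial_jg)$ kill it, so $\eta=t\mu^\star$ on $O$ for some $t\in\R$. The solution $\eta':=\eta-t\mu^\star$ has compact support in $\{g=0\}$. Therefore $g^m\eta'=0$ for some $m\ge1$.

Let $b_g$ be the Bernstein--Sato polynomial of $g$. Iterating its functional equation gives $Q(s)\in\cA[s]$ such that $Q(s)g^m-\prod_{j=0}^{m-1}b_g(s+j)$ annihilates $g^s$. At $s=\lambda$, this operator kills $\eta'$. The roots of $b_g$ are negative \cite{k76}, so $\eta'=0$. Then $\eta(1)=0$ gives $t=0$. There is thus no obstruction, and Theorems \ref{crit}(i) and \ref{rate}(ii) apply.
\end{proof}

\section{Conclusion}

With ball constraints and bounded mass, uniqueness among measures makes Lasserre's hierarchy converge \cite{tacchi}. For holonomic constraints, uniqueness among hyperfunction perturbations makes it converge exponentially, and the converse holds for thick solutions. In the full-support setting of Theorem \ref{rate}, the rate can be read off the homogeneous constraints without solving any semidefinite program. Two questions remain open. We have no upper bound on the error when an obstruction exists, and no formula for the rate when the solution occupies only part of the sets $\bK_i$.

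\end{document}
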